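# Minimax Benchmarks and Critical Rates for Online Control with Linearly Convergent Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time controller often applies the output of a warm-started solver that only reduces its distance to a benchmark input by a known factor. Existing analyses fix the benchmark and bound the resulting loss from above. We optimize over the benchmark, in the worst case over all solvers with the given factors. For time-varying linear-quadratic problems with unconstrained inputs, with or without additive noise, the minimax cost equals the optimal cost under an explicit penalty on the squared pathlength of the input. A Riccati recursion gives the penalty, and an affine benchmark attains the cost. For unconstrained nonlinear problems whose cost has curvature bounded above, the same expression is an upper bound. Under strong convexity, it determines the suboptimality gap up to the curvature ratio. We also consider nonlinear time-varying plants that are uniformly differentiable at an equilibrium interior to the input constraints. For these, and for factors bounded away from one, some benchmark is locally exponentially stabilizing if and only if the recursion is bounded. This gives a closed-form critical factor in the time-invariant case. For single-input plants under a nonresonance condition, it also characterizes the bounded iteration schedules that are stabilizing.

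## I. Introduction

An optimization-based controller rarely has time to solve its optimization problem. It starts a solver from the previous input, stops after a few iterations, and applies the result. Analyses of such schemes, from the real-time iteration [2] to time-distributed model predictive control (MPC) [3]–[6], typically rest on one property of the solver: at time $k$, it reduces the distance to the exact solution by a factor $\eta_k<1$.

Karapetyan, Balta, Iannelli and Lygeros [1] isolate this property and call the policy to which the solver converges the *benchmark*. They assume that the benchmark is Lipschitz and that its closed loop is exponentially incrementally input-to-state stable (E-δ-ISS). They then bound the cost incurred in excess of the benchmark, with a leading term of order $\eta/(1-\eta)$ times the pathlength of the suboptimal trajectory. Their motivating questions are how the cost scales with suboptimality and how the benchmark should be chosen.

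An upper bound for a fixed benchmark does not settle these questions, and the obvious benchmark can be a poor one. For a scalar integrator, aiming the solver at the optimal policy can give infinite cost as soon as $\eta>1/3$. A different benchmark gives finite cost for every $\eta<1$ (Section V). This leads to two sharper questions.

1. *What is the smallest cost that can be guaranteed from the rates $\eta_k$ alone, and which benchmark attains it?*
2. *For which rates does some benchmark stabilize the plant?*

We allow benchmarks that are nonlinear, discontinuous and dependent on the whole past. Our contributions are as follows.

a) *For linear-quadratic problems with unconstrained inputs, a linearly convergent solver is exactly as costly as a penalty $\sum_k r_k\|u_k-u_{k-1}\|^2$.* The weights are explicit. The optimal benchmark takes the input move of the penalized problem and lengthens it by the factor $1/(1-\eta_k^2)$. The result allows time variation, process noise and measurement noise (Theorem 1).

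b) *For unconstrained nonlinear problems with curvature bounded above, the penalized optimal cost bounds the minimax cost.* For strongly convex costs, the resulting bound on the gap is tight on every instance up to the curvature ratio (Theorem 2).

c) *For plants that are uniformly differentiable at an equilibrium interior to the input constraints, we characterize the locally stabilizing rates with $\sup_k\eta_k<1$* (Theorem 3). For a constant rate and a constant stabilizable linearization, the condition is $\eta\gamma<1$ with an explicit $\gamma$ (Theorem 4). For nonresonant single-input plants and rates bounded away from zero, the solver's accumulated contraction must beat the plant's volume expansion at a uniform exponential rate (Theorem 5).

The works [1]–[6], and the recent timescale separation analysis in [7], give sufficient conditions for a prescribed benchmark. We are not aware of a lower bound in this literature that holds for all benchmarks. Input-move penalties are a standard tuning device in industrial MPC [8], and squared pathlengths appear in dynamic regret bounds [9]. Here the penalty is derived from the solver's rate and gives an equality.

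Technically, the closest work is in robust control, since the solver acts as a norm-bounded relative error on the input move. Quadratic stabilization and guaranteed cost control for such errors are classical [10], [11]. Elia and Mitter [12] and Fu and Xie [13] identify the largest relative error compatible with quadratic stabilization of a single-input plant. The sufficiency part of Theorem 4 is a statement of this kind. Those results optimize over quadratic certificates, whereas our lower bounds hold against every policy. Limits for nonlinear controllers are known for the larger class of dynamic uncertainties [14], and for pointwise errors in scalar plants [15].

Our one-step problem is a special case of robust least squares [16]. There, as in minimax control with bounded additive disturbances [17], the solution involves a multiplier that generally depends on the state. In our problem it does not, so the exact value stays quadratic over any horizon. For one input, the resulting recursion has the form of the modified Riccati equation for packet loss probability $\eta_k^2$ [18]. The volume expansion in Theorem 5 is the quantity familiar from data-rate theorems [19], [20].

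Section II sets up the problem and Section III analyzes the gap. Section IV characterizes the stabilizing rates, and Section V treats MPC and two examples.

*Notation:* We write $\|x\|_M^2=x^\top Mx$, and $\|\cdot\|$ for the Euclidean and spectral norms. The largest eigenvalue of a symmetric $M$ is $\lambda^+(M)$, and the spectral radius of $A$ is $\rho(A)$. For a sequence $u$, we set $u_{<k}=(u_0,\dots,u_{k-1})$, $u_{\le k}=u_{<k+1}$ and $\delta u_k=u_k-u_{k-1}$. The product of the $d$ largest singular values of $M$ is $\omega_d(M)$, with $\omega_0=1$. The function $\omega_d$ is submultiplicative, and it is monotone on positive semidefinite matrices.

## II. Preliminaries and Problem Setup

Consider the plant and cost

$$x_{k+1}=f_k(x_k,u_k,w_k),\qquad J_T(u)=F(x_T)+\sum_{k=0}^{T-1}c_k(x_k,u_k),\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$. The initial state and the disturbances $w_k$ may be random, so $J_T$ is a random function of $u\in\mathbb R^{mT}$.

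The exogenous information at time $k$ is described by a filtration $(\mathcal F_k)$. Let $\mathcal L$ be the Hilbert space of square-integrable sequences $u$ adapted to it. Deterministic problems have a trivial filtration. Under full information, $\mathcal F_k$ is generated by $x_0$ and $w_{<k}$. For a linear plant with noisy linear measurements, it is generated by the measurements after the contribution of the known past inputs is subtracted. Previews and random seeds may also be included.

**Benchmark policy:** A benchmark $\mu$ produces a target $v_k=\mu_k(u_{<k})\in\mathcal U$, where the random map $\mu_k$ is jointly measurable with respect to $\mathcal F_k$ and its argument. We only require $v_k$ to be square integrable whenever $u\in\mathcal L$. In deterministic problems, any function of the past is allowed.

**Suboptimal inputs:** Given deterministic rates $\eta_k\in[0,1)$ and an initial guess $u_{-1}=\nu$, the solver returns $u_k\in\mathcal U$ with

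$$\|u_k-v_k\|\le\eta_k\|u_{k-1}-v_k\|.\tag{2}$$

This is the inequality of [1, Assumption 2]. Running $\ell_k$ iterations of a method with contraction factor $\eta_{\rm it}$ gives $\eta_k=\eta_{\rm it}^{\ell_k}$. We denote by $\mathcal S(\mu)\subseteq\mathcal L$ the set of adapted sequences that satisfy (2).

The minimax cost and the minimax suboptimality gap are

$$\mathcal V_T=\inf_\mu\sup_{u\in\mathcal S(\mu)}\mathbb E J_T(u),\qquad \mathcal R_T=\mathcal V_T-J_T^\star,\tag{3}$$

where $J_T^\star$ is the infimum of $\mathbb EJ_T$ over $\mathcal U$-valued sequences in $\mathcal L$. Since the benchmark is now a design variable, we measure the gap from the true optimum.

**Remark 1.** For $\mathcal U=\mathbb R^m$, ordinary gradient descent realizes every outcome in (2). Any such outcome has the form $u_k-v_k=tO(u_{k-1}-v_k)$, with $t\in[0,\eta_k]$ and $O$ symmetric and orthogonal. Let $\ell$ be odd and $\eta_k=\eta_{\rm it}^\ell$. Then $u_k$ results from $\ell$ unit gradient steps on the quadratic with minimizer $v_k$ and Hessian $I-t^{1/\ell}O$, whose spectrum lies in $[1-\eta_{\rm it},1+\eta_{\rm it}]$.

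The rates are treated as data throughout. Our lower bounds limit what can be guaranteed from (2), and a particular solver on a particular objective may do better.

## III. Suboptimality Gap Analysis

In this section $\mathcal U=\mathbb R^m$. We first associate weights $r_0,\dots,r_{T-1}$ with a matrix $H\succ0$ of size $mT$.

Start from the quadratic form $q_{T-1}(e)=\|e\|_H^2$, with the convention $e_{-1}=0$, and proceed backward. Given a positive definite form $q_k(e_{\le k})$, let $H_k$ be its diagonal block for $e_k$, and set

$$r_k=\frac{\eta_k^2}{1-\eta_k^2}\lambda^+(H_k),\qquad S_k=H_k+r_kI.\tag{4}$$

Note that $r_k=\eta_k^2\lambda^+(S_k)$. Completing the square in $e_k$ defines a matrix $G_k$ and the next form by

$$q_k(e_{\le k})+r_k\|\delta e_k\|^2=\|e_k-G_ke_{<k}\|_{S_k}^2+q_{k-1}(e_{<k}).$$

The form $q_{k-1}$ is again positive definite for $k\ge1$, while $q_{-1}=0$ and $G_0e_{<0}=0$. Summing over $k$ gives

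$$\|e\|_H^2+\sum_{k=0}^{T-1}r_k\|\delta e_k\|^2=\sum_{k=0}^{T-1}\|e_k-G_ke_{<k}\|^2_{S_k}.\tag{5}$$

The *weighted squared pathlength* of an input sequence is

$$\mathcal P_T(u)=\sum_{k=0}^{T-1}r_k\|u_k-u_{k-1}\|^2,\qquad u_{-1}=\nu .$$

### A. Exact Value

**Theorem 1.** *Let $\mathcal U=\mathbb R^m$ and $J_T(u)=\|u\|_H^2+b^\top u+J_T(0)$, with deterministic $H\succ0$, square-integrable $b$ and integrable $J_T(0)$. Then*

$$\mathcal V_T=\min_{u\in\mathcal L}\mathbb E\big[J_T(u)+\mathcal P_T(u)\big].\tag{6}$$

*If $\bar u$ is the minimizer in (6), the value is attained by the affine benchmark*

$$v_k^\circ=u_{k-1}+\frac{\hat u_k-u_{k-1}}{1-\eta_k^2},\qquad \hat u_k=\bar u_k+G_k(u_{<k}-\bar u_{<k}).\tag{7}$$

*Moreover, for every benchmark $\mu$ there is a $u\in\mathcal S(\mu)$ along which*

$$\mathbb EJ_T(u)\ge\mathcal V_T+\sum_{k=0}^{T-1}(1-\eta_k^2)^2\,\mathbb E\|v_k-v_k^\circ\|_{S_k}^2.\tag{8}$$

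The proof rests on the following geometric lemma.

**Lemma 1.** *Let $\eta\in[0,1)$, $S\succ0$, $r=\eta^2\lambda^+(S)$ and $z,\hat u\in\mathbb R^m$. Define*

$$g(y)=\|y-\hat u\|_S^2-r\|y-z\|^2,\qquad v^\circ=z+\frac{\hat u-z}{1-\eta^2},$$

*and $\mathbb B(v)=\{y:\|y-v\|\le\eta\|z-v\|\}$. Then:*

*i. $g\le0$ on $\mathbb B(v^\circ)$.*

*ii. For every $v$ there is a $y\in\mathbb B(v)$, depending measurably on $(z,\hat u,v)$, with $g(y)\ge(1-\eta^2)^2\|v-v^\circ\|_S^2$.*

*Proof.* Let $a=\eta^2z+(1-\eta^2)v$. Expanding the squares gives

$$\|y-a\|^2-\eta^2\|y-z\|^2=(1-\eta^2)\big(\|y-v\|^2-\eta^2\|z-v\|^2\big).$$

Hence $\mathbb B(v)$ is the Apollonius ball $\{y:\|y-a\|\le\eta\|y-z\|\}$, with equality on its boundary. Also $a-\hat u=(1-\eta^2)(v-v^\circ)$.

If $v=v^\circ$, then $a=\hat u$. Every $y\in\mathbb B(v)$ then satisfies $\|y-\hat u\|_S^2\le\lambda^+(S)\eta^2\|y-z\|^2$, which proves i.

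For ii, let $p$ be a unit eigenvector of $S$ for $\lambda^+(S)$. Since $a\in\mathbb B(v)$, the line $a+tp$ meets the boundary of the ball at parameters $t_-\le0\le t_+$. Both are zero if the ball is a point. At either intersection $y=a+tp$,

$$\|y-a\|_S^2=\lambda^+(S)\|y-a\|^2=r\|y-z\|^2 .$$

Therefore $g(y)=\|a-\hat u\|_S^2+2t\,p^\top S(a-\hat u)$. Choose $t_+$ if $p^\top S(a-\hat u)\ge0$, and $t_-$ otherwise. The last term is then nonnegative. The choice is measurable because $t_\pm$ are continuous in $(z,v)$. ∎

*Proof of Theorem 1.* The objective in (6) is a continuous, strongly convex quadratic on $\mathcal L$. It has a unique minimizer $\bar u$, at which its derivative vanishes. Let $V$ be the minimum. For $u\in\mathcal L$, expanding around $\bar u$ and applying (5) to $e=u-\bar u$ gives

$$\mathbb EJ_T(u)=V+\sum_{k=0}^{T-1}\mathbb E\Big[\|u_k-\hat u_k\|_{S_k}^2-r_k\|u_k-u_{k-1}\|^2\Big].$$

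Each bracket is the function $g$ of Lemma 1 with $z=u_{k-1}$. Under (7), all brackets are nonpositive for every solver, so $\mathcal V_T\le V$.

Given any benchmark, choose $u_0,u_1,\dots$ successively by Lemma 1.ii. This sequence is adapted, since $u_{k-1}$, $\hat u_k$ and $v_k$ are $\mathcal F_k$-measurable. It is square integrable, since $\|u_k\|\le2\|v_k\|+\|u_{k-1}\|$. It satisfies (8) with $V$ in place of $\mathcal V_T$. Hence $\mathcal V_T=V$. ∎

For linear plants, the weights follow from a recursion whose dimension does not depend on $T$. Let

$$s_k=\begin{bmatrix}x_k\\u_{k-1}\end{bmatrix},\qquad \mathcal A_k=\begin{bmatrix}A_k&B_k\\0&I\end{bmatrix},\qquad \mathcal B_k=\begin{bmatrix}B_k\\I\end{bmatrix}.$$

Given matrices $\mathcal Q_k\succeq0$, set $P_T=\mathcal Q_T$ and

$$\begin{aligned}
r_k&=\tfrac{\eta_k^2}{1-\eta_k^2}\,\lambda^+(\mathcal B_k^\top P_{k+1}\mathcal B_k),& S_k&=r_kI+\mathcal B_k^\top P_{k+1}\mathcal B_k,\\
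K_k&=S_k^{-1}\mathcal B_k^\top P_{k+1}\mathcal A_k,& P_k&=\mathcal Q_k+\mathcal A_k^\top P_{k+1}\mathcal A_k-K_k^\top S_kK_k.
\end{aligned}\tag{9}$$

**Corollary 1.** *Let $\mathcal U=\mathbb R^m$ and $x_{k+1}=A_kx_k+B_ku_k+w_k$, with square-integrable $x_0$ and $w_k$. Let*

$$J_T=\|x_T\|_{Q_T}^2+\sum_{k=0}^{T-1}\big(\|x_k\|_{Q_k}^2+\|u_k\|_{R_k}^2\big),$$

*where $Q_k,R_k\succeq0$ and $R_k+B_k^\top Q_{k+1}B_k\succ0$. Then (6) holds with the weights (9), for $\mathcal Q_k=\operatorname{diag}(Q_k,R_{k-1})$ and $R_{-1}=0$. If $x_0$ is deterministic, the $w_k$ are independent with zero mean, and $\mathcal F_k$ is generated by $w_{<k}$, then*

$$v_k^\circ=u_{k-1}-\frac{K_ks_k}{1-\eta_k^2},\qquad \mathcal V_T=\|s_0\|_{P_0}^2+\sum_{k=0}^{T-1}\mathbb E\|(w_k,0)\|_{P_{k+1}}^2.\tag{10}$$

*Proof.* The quadratic part of the cost is $\|e\|_H^2=\sum_{k\le T}\|\sigma_k\|_{\mathcal Q_k}^2$, where $\sigma_0=0$ and $\sigma_{k+1}=\mathcal A_k\sigma_k+\mathcal B_k\delta e_k$. If $e_k$ is the first nonzero block of $e$, then

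$$\|\sigma_{k+1}\|^2_{\mathcal Q_{k+1}}=e_k^\top(R_k+B_k^\top Q_{k+1}B_k)e_k>0,$$

so $H\succ0$. Backward induction gives

$$q_k=\sum_{j\le k}\|\sigma_j\|_{\mathcal Q_j}^2+\|\sigma_{k+1}\|_{P_{k+1}}^2,\qquad H_k=\mathcal B_k^\top P_{k+1}\mathcal B_k,\qquad e_k-G_ke_{<k}=\delta e_k+K_k\sigma_k.$$

This identifies the weights. Under the additional assumptions, (6) is a standard stochastic linear-quadratic problem with input $\delta u_k$. Its value is the one in (10), and its solution satisfies $\delta\bar u_k=-K_k\bar s_k$. Thus $\hat u_k-u_{k-1}=-K_k(\bar s_k+\sigma_k)=-K_ks_k$. ∎

### B. Nonlinear Problems

**Assumption 1.** (Curvature). The cost $J_T$ is differentiable and $J_T^\star$ is finite. For every $u\in\mathcal L$, $J_T(u)$ is integrable and $\nabla J_T(u)$ is square integrable. There is a deterministic $H\succ0$ such that, almost surely, for all $u,e\in\mathbb R^{mT}$,

$$J_T(u+e)-J_T(u)-\nabla J_T(u)^\top e\le\|e\|_H^2.\tag{11}$$

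The assumption does not require convexity.

**Theorem 2.** *Let $\mathcal U=\mathbb R^m$, let Assumption 1 hold, and take the weights (4) associated with $H$. Then*

$$\mathcal R_T\le\mathcal G_T:=\inf_{u\in\mathcal L}\mathbb E\big[J_T(u)+\mathcal P_T(u)\big]-J_T^\star.$$

*If the left side of (11) is also at least $\kappa\|e\|_H^2$ for some $\kappa\in(0,1]$, then $\kappa\,\mathcal G_T\le\mathcal R_T\le\mathcal G_T$.*

*Proof.* For $\bar u\in\mathcal L$ and $t>0$, let

$$M_t(u)=J_T(\bar u)+\nabla J_T(\bar u)^\top(u-\bar u)+t\|u-\bar u\|_H^2.$$

The weights associated with $tH$ are $tr_k$. By Theorem 1, the minimax cost of $M_t$ is $\min_u\mathbb E[M_t(u)+t\mathcal P_T(u)]$. Since $J_T\le M_1$, with equality at $\bar u$, we obtain $\mathcal V_T\le\mathbb E[J_T(\bar u)+\mathcal P_T(\bar u)]$ for every $\bar u$. This is the upper bound.

Under the additional hypothesis, $\mathbb E[J_T+\kappa\mathcal P_T]$ is differentiable and strongly convex on $\mathcal L$. Take $\bar u$ to be its minimizer. The convex functional $\mathbb E[M_\kappa+\kappa\mathcal P_T]$ has the same value and derivative at $\bar u$, so it is also minimized there. Since $J_T\ge M_\kappa$ and $\mathbb EJ_T(\bar u)\ge J_T^\star$,

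$$\mathcal R_T\ge\mathbb EJ_T(\bar u)-J_T^\star+\kappa\,\mathbb E\mathcal P_T(\bar u)\ge\kappa\,\mathcal G_T.\qquad∎$$

**Corollary 2.** *Let $\mathcal U=\mathbb R^m$, let Assumption 1 hold with $H=\Lambda I$, and let $\eta_k\le\eta<1$. Then*

$$\mathcal V_T\le\inf_{u\in\mathcal L}\mathbb E\Big[J_T(u)+\frac{\Lambda\eta^2}{(1-\eta^2)^2}\sum_{k=0}^{T-1}\|\delta u_k\|^2\Big].$$

*Proof.* In this case $H_k=h_kI$, with $h_{T-1}=\Lambda$ and

$$h_{k-1}=\Lambda+\frac{h_kr_k}{h_k+r_k}=\Lambda+\eta_k^2h_k.$$

Hence $h_k\le\Lambda/(1-\eta^2)$, and (4) gives the claim. ∎

For smooth contractive plants, $\Lambda$ can be chosen independently of $T$. Specifically, suppose that $\|\partial_xf_k\|\le\beta<1$. Suppose also that $\partial_uf_k$, $\nabla_xc_k$, $\nabla F$ and the second derivatives of $f_k,c_k,F$ in $(x,u)$ are uniformly bounded. Then the costates $p_k$ are uniformly bounded, and the linearized state response $\xi$ to $e$ satisfies $\|\xi\|\le C\|e\|$. The second derivative of $J_T$ along $e$ is

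$$\xi_T^\top\nabla^2F\,\xi_T+\sum_k(\xi_k,e_k)^\top\nabla^2(c_k+p_{k+1}^\top f_k)(\xi_k,e_k),$$

which is at most a constant times $\|e\|^2$.

For linear plants, stable or not, Theorem 2 applies with the weights (9) whenever the Hessians of the stage and terminal costs are dominated by those in Corollary 1.

### C. Interpretation of the Exact Value

In the setting of Theorem 1, let $u^\star$ be the unpenalized optimum. Then

$$\mathbb E\mathcal P_T(\bar u)\le\mathcal R_T\le\mathbb E\mathcal P_T(u^\star).$$

Both pathlengths are determined by the problem data, and neither involves the suboptimal trajectory. Under the assumptions of (10), one pass of (9) evaluates the exact minimax cost of any allocation of iterations over the horizon.

For one input, (10) simplifies to

$$v_k^\circ=\arg\min_u\|(A_kx_k+B_ku,\,u)\|_{P_{k+1}}^2.$$

The optimal benchmark is then a static state feedback, as in [1]. With several inputs, it generally depends on the warm start as well.

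**Remark 2.** Theorems 1 and 2 also hold when the warm start at each $k\ge1$ is any deterministic linear function of $u_{<k}$, such as a shifted MPC plan. One substitutes this function for $u_{k-1}$, and its value at $e_{<k}$ for $e_{k-1}$. The proofs are unchanged.

**Remark 3.** Active input constraints change the order of the gap. For $T=1$, $\mathcal U=[0,1]$, $J_1(u)=u$ and $\nu=1$, the minimax gap is $\min_v[v+\eta(1-v)]=\eta$. The first-order dependence on $\eta$ in [1] is therefore unavoidable in that setting.

## IV. Stabilizing Convergence Rates

We now turn to the infinite horizon and allow input constraints.

**Assumption 2.** (Local Behavior).

i. The plant is noise-free and $f_k(0,0)=0$. There are bounded matrix sequences $A_k,B_k$ such that, as $(x,u)\to0$,
$$\sup_k\|f_k(x,u)-A_kx-B_ku\|=o(\|(x,u)\|).$$

ii. The set $\mathcal U$ contains a neighborhood of the origin, and $\sup_k\eta_k<1$.

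No regularity is required away from the origin.

**Definition 1.** The rates $(\eta_k)$ are *stabilizing* if there are $C,\varepsilon>0$ and $\beta\in(0,1)$ with the following property. For every $k_0$ and every $\|s_{k_0}\|\le\varepsilon$, some benchmark ensures

$$\|s_k\|\le C\beta^{k-k_0}\|s_{k_0}\|,\qquad k\ge k_0,$$

for all inputs that satisfy (2).

### A. Preliminaries on the Riccati Recursion

Let $P_{k,T}$ denote the solution of (9) with horizon $T$ and $\mathcal Q_k=I$.

**Lemma 2.** *Along (9), for all $s=(x,z)$ and $y$,*

$$\|s\|_{\mathcal Q_k}^2+\|\mathcal A_ks+\mathcal B_k(y-z)\|_{P_{k+1}}^2-\|s\|_{P_k}^2=\|y-z+K_ks\|_{S_k}^2-r_k\|y-z\|^2.\tag{12}$$

*The map $P_{k+1}\mapsto P_k$ preserves the semidefinite order. If $P_{k,T}\preceq pI$ for all $k\le T$, then the limits $P_k=\lim_{T\to\infty}P_{k,T}$ exist, solve (9), and satisfy $I\preceq P_k\preceq pI$.*

*Proof.* Identity (12) follows by completing the square. Its right side is the function $g$ of Lemma 1 with $\hat u=z-K_ks$. Therefore

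$$\|s\|_{P_k}^2=\|s\|_{\mathcal Q_k}^2+\min_v\max_{y\in\mathbb B(v)}\|\mathcal A_ks+\mathcal B_k(y-z)\|_{P_{k+1}}^2,$$

which is monotone in $P_{k+1}$. Since $P_{T,T+1}\succeq I=P_{T,T}$, the matrices $P_{k,T}$ are nondecreasing in $T$. We may pass to the limit in (9) because $S_k\succeq\mathcal B_k^\top\mathcal B_k\succeq I$. ∎

### B. Main Results

**Theorem 3.** *Under Assumption 2, the following are equivalent.*

*i. The rates are stabilizing.*

*ii. There are $C,\varepsilon>0$ such that, for every $k_0$ and $\|s_{k_0}\|\le\varepsilon$, some benchmark ensures $\sum_{k\ge k_0}\|s_k\|^2\le C^2\|s_{k_0}\|^2$ for all inputs that satisfy (2).*

*iii. $\sup_{k\le T}\|P_{k,T}\|<\infty$.*

*In that case, the linear benchmark (10), built from the limits $P_k$, is locally exponentially stabilizing.*

*Proof.* Clearly i implies ii.

Assume iii, with bound $p$. The limiting gains $K_k$ are bounded. Under (10) and (2), both $v_k$ and $u_k$ are therefore $O(\|s_k\|)$, uniformly in $k$. In particular, $v_k\in\mathcal U$ near the origin, and

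$$s_{k+1}=\mathcal A_ks_k+\mathcal B_k\delta u_k+o(\|s_k\|).$$

By (12) and Lemma 1.i,

$$\|s_{k+1}\|_{P_{k+1}}^2\le\|s_k\|_{P_k}^2-\|s_k\|^2+o(\|s_k\|^2)\le\Big(1-\frac1{2p}\Big)\|s_k\|_{P_k}^2$$

whenever $\|s_k\|_{P_k}$ is below a threshold independent of $k$. This proves i.

Assume ii. Fix $k_0\le T$ and a unit vector $\sigma$. Start from $s_{k_0}=t\sigma$ with small $t>0$, and use the benchmark provided by ii. Any finite history that satisfies (2) can be continued by returning the targets exactly. After any such history we thus have $\|s_k\|\le Ct$ and $\|v_k\|\le Ct$. The whole ball (2) then lies within distance $3Ct$ of the origin, and so inside $\mathcal U$ for small $t$.

For $k_0\le k<T$, the solver may consequently return the point of Lemma 1.ii that makes (12) nonnegative, for the matrices of horizon $T$. Since $s_{k+1}=\mathcal A_ks_k+\mathcal B_k\delta u_k+o(t)$, this gives

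$$\|s_k\|_{P_{k,T}}^2\le\|s_k\|^2+\|s_{k+1}\|_{P_{k+1,T}}^2+o(t^2).$$

Summing these finitely many inequalities yields $t^2\|\sigma\|_{P_{k_0,T}}^2\le C^2t^2+o(t^2)$. Letting $t\to0$ gives $P_{k_0,T}\preceq C^2I$, which is iii. ∎

We next evaluate this criterion for a constant stabilizable pair $(A,B)$. Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries the eigenvalues of modulus greater than one. Let $B_u$ be the corresponding block of $B$, and define

$$W=\sum_{j\ge1}A_u^{-j}B_uB_u^\top(A_u^{-j})^\top\succ0,\qquad \gamma=\|W^{-1/2}A_uW^{1/2}\|.\tag{13}$$

If there is no such eigenvalue, set $\gamma=1$. Otherwise, the identity $A_uWA_u^\top=W+B_uB_u^\top$ gives

$$\gamma^2=1+\lambda^+(B_u^\top W^{-1}B_u),\qquad(\det A_u)^2=\det(I+B_u^\top W^{-1}B_u).\tag{14}$$

Thus $\rho(A)\le\gamma\le|\det A_u|$, with equality on the right when $B$ has rank one.

For $r>0$, let $\Pi(r)$ be the value matrix of the ordinary infinite-horizon regulator for $(\mathcal A,\mathcal B)$ with stage cost $\|s_k\|^2+r\|\delta u_k\|^2$.

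**Theorem 4.** *Let Assumption 2 hold with $A_k=A$, $B_k=B$ and $\eta_k=\eta$, and let $(A,B)$ be stabilizable. The rate $\eta$ is stabilizing if and only if*

$$\eta\gamma<1.$$

*If $0<\eta<1/\gamma$, then $P_{k,T}\to\Pi(r)$ as $T\to\infty$, where $r$ is the unique positive solution of*

$$r=\frac{\eta^2}{1-\eta^2}\lambda^+\big(\mathcal B^\top\Pi(r)\mathcal B\big).\tag{15}$$

The proof is in the appendix. The infinite-horizon design thus requires only a standard Riccati solver and a scalar bisection.

Finally, we let both the plant and the budget vary in time. Define

$$\Psi(j,k)=\mathcal A_{j-1}\cdots\mathcal A_k,\qquad D(j,k)=\max_{0\le d\le n+m}\omega_d(\Psi(j,k)),$$

with $\Psi(k,k)=I$. The number $D(j,k)$ is the largest factor by which the linearized plant expands volumes of any dimension while its input is held constant.

**Assumption 3.** (Nonresonance). The input is scalar. There is an integer $n_0$ such that every $N\ge1$ admits a $\tau_N>0$ with the following property. For every $k$ and every unit vector $\zeta$, the inequality

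$$|\zeta^\top\Psi(k+N,j+1)\mathcal B_j|<\tau_N$$

holds for at most $n_0$ indices $j\in\{k,\dots,k+N-1\}$.

This limits the number of times at which an input move has no effect on a given direction.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $\inf_k\eta_k>0$. The rates are stabilizing if and only if there are $C>0$ and $\beta\in(0,1)$ such that*

$$D(j,k)\prod_{i=k}^{j-1}\eta_i\le C\beta^{j-k}\qquad\text{for all }j\ge k.\tag{16}$$

The proof is in the appendix. For a constant linearization, only the long-window average of the budget matters.

**Corollary 3.** *Let Assumption 2 hold with $m=1$, $\inf_k\eta_k>0$ and a constant controllable pair $(A,B)$. Suppose that $A$ is invertible, and that no ratio of two distinct elements of $\operatorname{spec}(A)\cup\{1\}$ is a root of unity. The rates are stabilizing if and only if*

$$\lim_{N\to\infty}\inf_k\frac1N\sum_{i=k}^{k+N-1}\log\frac1{\eta_i}>\sum_{|\lambda_i(A)|>1}\log|\lambda_i(A)|.$$

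*Proof.* By the Hautus test, $(\mathcal A,\mathcal B)$ is controllable. For $\zeta\ne0$, the sequence $\zeta^\top\mathcal A^i\mathcal B$ is therefore a nonzero linear recurrence of order at most $n+1$. Its characteristic roots are nonzero, and no ratio of distinct roots is a root of unity. Schmidt's theorem [21] states that the number of zeros of such a sequence is bounded in terms of its order alone. Call this bound $n_0$.

For $N>n_0$, the $(n_0+1)$-th smallest of the numbers $|\zeta^\top\mathcal A^i\mathcal B|$, $0\le i<N$, is continuous and positive on the unit sphere. Its minimum serves as $\tau_N$. For $N\le n_0$, any $\tau_N$ works. Hence Assumption 3 holds.

Gelfand's formula, applied to the exterior powers of $\mathcal A$, shows that $N^{-1}\log D(k+N,k)$ tends to the right side of the claimed inequality. The limit on the left exists by superadditivity. The inequality is therefore equivalent to (16). ∎

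## V. Model Predictive Control: A Use Case

### A. Iteration Threshold

In the time-distributed MPC scheme of [1], [5], the solver iterates on a plan $u_k\in\mathcal U^N$ and is warm-started with the previous plan. The plant is $x_{k+1}=Ax_k+\bar Bu_k$, with $\bar B=[B\ 0\ \cdots\ 0]$. The pair $(A,B)$ is stabilizable, and the origin is interior to $\mathcal U$. After $\ell$ projected gradient steps, (2) holds with $\eta=\eta_{\rm it}^\ell$, where we take $\eta_{\rm it}\in(0,1)$.

Since $\bar B\bar B^\top=BB^\top$, the number $\gamma$ does not depend on the prediction horizon. By Theorem 4, some benchmark is locally exponentially stabilizing for all solvers of this rate exactly when

$$\ell>\frac{\log\gamma}{\log(1/\eta_{\rm it})}.\tag{17}$$

For a given $\eta_{\rm it}$, no argument that uses only (2) can certify exponential stability with fewer iterations, whatever the weights and terminal ingredients.

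### B. Numerical Examples

*Inverted pendulum.* The example in [1] has continuous-time eigenvalues $\pm\sqrt{14.7}$ and sampling time $0.1$. With a zero-order hold, $\gamma=e^{0.1\sqrt{14.7}}\approx1.467$, so the critical rate is about $0.68$. The reported value $\eta_{\rm it}^{40}\approx0.56$ turns (17) into $\ell\ge27$.

The sufficient threshold in [1] is $849$. That figure concerns the unmodified MPC benchmark and a specified region of attraction, whereas $27$ concerns the best benchmark and local stability. The stability observed in [1] at $\ell=6$, where $\eta\approx0.92$, cannot be certified from (2) under any benchmark. It depends on further structure of the solver.

*Integrator.* Let $x_{k+1}=x_k+u_k$, with cost $\sum_kx_k^2$, unconstrained input, constant rate $\eta$ and $\nu=0$. The optimal policy $v_k=-x_k$ is Lipschitz, has an E-δ-ISS closed loop, and costs $x_0^2$. Use it as the benchmark, with the solver $u_k=v_k-\eta(u_{k-1}-v_k)$. The closed loop is

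$$x_{k+1}=-\eta(2x_k-x_{k-1}),\qquad x_{-1}=x_0.$$

Its characteristic polynomial takes the value $1-3\eta$ at $-1$, and the initial condition excites both modes. The state therefore diverges whenever $\eta>1/3$ and $x_0\ne0$.

To find the minimax benchmark, take $\mathcal Q=\operatorname{diag}(1,0)$ in (9). Write $p=e_1^\top Pe_1$, $a=e_1^\top P\mathcal B$ and $h=\mathcal B^\top P\mathcal B$, where $e_1=(1,0)$. The fixed-point equations are

$$h=(1-\eta^2)a^2,\qquad p=(1-\eta^2)a,\qquad(1-\eta^2)h=(1+\eta^2)a.$$

Their only solution with $h>0$ has $a=(1+\eta^2)/(1-\eta^2)^2$ and satisfies $P\succeq\mathcal Q$. By monotonicity, the recursion converges to it. As $T\to\infty$,

$$v_k^\circ=-\frac{1-\eta^2}{1+\eta^2}\,x_k,\qquad \mathcal R_T\uparrow\frac{2\eta^2}{1-\eta^2}\,x_0^2.$$

The minimax gap is finite for every $\eta<1$.

## VI. Conclusions

In unconstrained linear-quadratic control, the worst case over linearly convergent solvers is exactly equivalent to a squared-pathlength penalty. This identifies the minimax benchmark, which can have finite cost when aiming at the optimal policy does not. The same penalty bounds the gap for nonlinear problems with curvature bounded above. Its Riccati recursion decides which rates allow local exponential stabilization of a differentiable plant. The exact cost under active constraints, and an explicit criterion for time-varying budgets with several inputs, remain open.

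## Appendix

### Proof of Theorem 4

The pair $(\mathcal A,\mathcal B)$ is stabilizable, since $\delta u_k=-Kx_k-u_{k-1}$ stabilizes it whenever $A-BK$ is Schur. Hence $\Pi(r)\succeq I$ is the unique positive semidefinite solution of the algebraic Riccati equation with weights $I$ and $rI$, and the optimal trajectories tend to zero [22].

As a value function, $\Pi(r)$ is concave in $r$ and thus continuous for $r>0$. Comparing the costs $\sum_k(\|s_k\|^2/r+\|\delta u_k\|^2)$ gives

$$\frac{\Pi(r)}r\succeq\frac{\Pi(r')}{r'}+\Big(\frac1r-\frac1{r'}\Big)I,\qquad r<r'.\tag{18}$$

So $X=\lim_{r\to\infty}\Pi(r)/r$ exists. We first identify $X$. This is the classical minimum-energy computation, which we include because $\mathcal A$ has eigenvalues on the unit circle.

Let $x_u$ be the component of $x$ corresponding to $A_u$, and define

$$L(x,z)=(I-A_u^{-1})x_u+A_u^{-1}B_uz.$$

The map $L$ is onto, and direct multiplication gives $L\mathcal A=A_uL$ and $L\mathcal B=B_u$. Thus $\ker L$ is the spectral subspace of $\mathcal A$ for the eigenvalues of modulus at most one. Along any trajectory tending to zero,

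$$Ls_0=-\sum_{j\ge0}A_u^{-j-1}B_u\,\delta u_j,$$

so $\sum_j\|\delta u_j\|^2\ge\|Ls_0\|_{W^{-1}}^2$. Therefore $X\succeq L^\top W^{-1}L$, and $\ker X\subseteq\ker L$.

Dividing the Riccati equation by $r$ and letting $r\to\infty$ gives

$$X=\mathcal A^\top X^{1/2}\big(I+X^{1/2}\mathcal B\mathcal B^\top X^{1/2}\big)^{-1}X^{1/2}\mathcal A.$$

Hence $s\in\ker X$ if and only if $\mathcal As\in\ker X$. On the quotient by $\ker X$, the induced map $\tilde A$ is invertible, the induced form $\tilde X$ is positive definite, and

$$\tilde A\tilde X^{-1}\tilde A^\top=\tilde X^{-1}+\tilde B\tilde B^\top.\tag{19}$$

For a left eigenvector $\zeta^*$ of $\tilde A$ with eigenvalue $\lambda$, this gives

$$(|\lambda|^2-1)\,\zeta^*\tilde X^{-1}\zeta=\|\tilde B^\top\zeta\|^2.$$

So $|\lambda|\ge1$. Stabilizability then makes the right side positive, and $|\lambda|>1$. It follows that $\ker X=\ker L$. In the coordinates given by $L$, (19) is the Stein equation whose unique solution is $W$. Thus $X=L^\top W^{-1}L$, and (14) yields

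$$\lambda^+(\mathcal B^\top X\mathcal B)=\gamma^2-1.$$

If $A_u$ is empty, the same argument gives $X=0$, and this identity still holds.

Now let $\eta>0$, and set $\theta=\eta^2/(1-\eta^2)$ and $\varphi(r)=\theta\lambda^+(\mathcal B^\top\Pi(r)\mathcal B)/r$. The function $\varphi$ is continuous. It is strictly decreasing by (18) and $\mathcal B^\top\mathcal B\succeq I$. It tends to infinity as $r\to0$, and to $\theta(\gamma^2-1)$ as $r\to\infty$. Equation (15), which reads $\varphi(r)=1$, therefore has a solution exactly when $\theta(\gamma^2-1)<1$, that is, when $\eta\gamma<1$. The solution is unique.

If $r$ solves (15), then $\Pi(r)\succeq I$ is a fixed point of (9), and Lemma 2 gives $P_{k,T}\preceq\Pi(r)$. Conversely, suppose that the $P_{k,T}$ are bounded. Their limit $P$ does not depend on $k$. It solves the ordinary Riccati equation with $r=\theta\lambda^+(\mathcal B^\top P\mathcal B)>0$. Hence $P=\Pi(r)$, and $r$ solves (15).

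Theorem 3 now gives the result for $\eta>0$. The rate $\eta=0$ is stabilizing because all sufficiently small positive rates are. ∎

### Proof of Theorem 5

For $Y\succ0$ and $b\ne0$, define

$$\Gamma(Y,b,\eta)=Y-(1-\eta^2)\frac{Ybb^\top Y}{b^\top Yb}.$$

The matrix $Y^{-1/2}\Gamma Y^{-1/2}$ has one eigenvalue $\eta^2$, and its other eigenvalues equal one. Thus $\eta^2Y\preceq\Gamma\preceq Y$ and $\det\Gamma=\eta^2\det Y$. Moreover,

$$\|s\|_\Gamma^2=\eta^2\|s\|_Y^2+(1-\eta^2)\min_t\|s-tb\|_Y^2.\tag{20}$$

For a scalar input, (9) reads

$$P_j=I+\mathcal A_j^\top\Gamma_j\mathcal A_j,\qquad\Gamma_j=\Gamma(P_{j+1},\mathcal B_j,\eta_j).$$

By Theorem 3, it suffices to show that the $P_{k,T}$ are bounded if and only if (16) holds.

*Necessity.* Take the limits $I\preceq P_j\preceq pI$ of Lemma 2, and factor

$$P_{j+1}^{1/2}\mathcal A_jP_j^{-1/2}=\big(P_{j+1}^{1/2}\Gamma_j^{-1/2}\big)\big(\Gamma_j^{1/2}\mathcal A_jP_j^{-1/2}\big).$$

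For $d\ge1$, the first factor has $\omega_d=1/\eta_j$. The second has norm at most $\beta_0=(1-1/p)^{1/2}<1$. Submultiplicativity gives

$$\omega_d(\Psi(j,k))\prod_{i=k}^{j-1}\eta_i\le p^{d/2}\beta_0^{j-k}.$$

The case $d=0$ follows from $\sup_i\eta_i<1$. This proves (16).

*Sufficiency.* Let $\underline\eta=\inf_j\eta_j$, and let $\alpha\ge1$ bound all $\|\mathcal A_j\|$ and $\|\mathcal B_j\|$. By (16), we can fix $N$ such that

$$2^{n+2}\,\underline\eta^{-2n_0}\,D(k+N,k)^2\prod_{j=k}^{k+N-1}\eta_j^2\le1\qquad\text{for all }k.\tag{21}$$

Choose $\epsilon>0$ with $(1+\epsilon)^{N(n+1)}\le2$, and set $C_0=(2\alpha^2)^{N(n+1)}$. Then choose $M>1$ so large that

$$\frac{(3\alpha^2)^NC_0^2}{\underline\eta^{2N}M}\le\min\Big\{1,\frac{\epsilon\,\underline\eta^2\tau_N^2}{2\alpha^2}\Big\}.\tag{22}$$

With $t_i=M^{n+2-i}$ for $1\le i\le n+2$, define

$$\Theta_d(P)=\frac{\omega_d(P)}{t_1\cdots t_d},\qquad\Theta(P)=\max_{0\le d\le n+1}\Theta_d(P).$$

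Fix $T$ and write $P_j=P_{j,T}$. Since $P_j\preceq I+\mathcal A_j^\top P_{j+1}\mathcal A_j$ and $P_{j+1}\succeq I$, each ordered eigenvalue grows by a factor of at most $2\alpha^2$ per backward step. Hence

$$\Theta_d(P_j)\le C_0\,\Theta_d(P_{j'})\qquad\text{if }0\le j'-j\le N.\tag{23}$$

We claim that $\Theta(P_k)\le\Theta(P_{k+N})$ whenever $k+N\le T$. Together with (23) and $\Theta(I)=1$, the claim gives $\|P_k\|\le C_0t_1$ for all $k\le T$, as required.

We bound each $\Theta_d(P_k)$ by $\Theta(P_{k+N})$. The case $d=0$ is trivial. By (23), we may assume that $d\ge1$ and

$$\Theta_d(P_{k+N})>\Theta(P_{k+N})/C_0.$$

Let $\pi_1\ge\dots\ge\pi_{n+1}$ be the eigenvalues of $P_{k+N}$, and set $\pi_{n+2}=1$. Comparison with $\Theta_{d-1}$ gives $\pi_d\ge t_d/C_0$. Comparison with $\Theta_{d+1}$ gives $\pi_{d+1}\le C_0t_{d+1}$, which also holds trivially for $d=n+1$. We obtain the spectral gap

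$$\pi_{d+1}/\pi_d\le C_0^2/M.\tag{24}$$

Let the rows of $E$ be orthonormal eigenvectors for $\pi_1,\dots,\pi_d$. Set $E_j=E\Psi(k+N,j)$ and $b_j=E_{j+1}\mathcal B_j$. Call $j\in\{k,\dots,k+N-1\}$ *good* if $\|b_j\|\ge\tau_N$. By Assumption 3, applied to the first row of $E$, all but at most $n_0$ indices are good.

Starting from $Y_{k+N}=\operatorname{diag}(\pi_1,\dots,\pi_d)$, define

$$Y_j=\begin{cases}(1+\epsilon)\,\Gamma(Y_{j+1},b_j,\eta_j),&j\text{ good},\\ Y_{j+1},&\text{otherwise},\end{cases}\qquad a_j=(3\alpha^2)^{k+N-j}\pi_{d+1}.$$

Then $Y_j\succeq y_0I$, where $y_0=\underline\eta^{2N}\pi_d$. By (22) and (24),

$$a_j\le y_0,\qquad\frac{2\alpha^2a_j}{y_0\tau_N^2}\le\epsilon\,\underline\eta^2.\tag{25}$$

We show by backward induction that

$$P_j\preceq E_j^\top Y_jE_j+a_jI.\tag{26}$$

This holds at $j=k+N$. Suppose that it holds at $j+1$, and let $j$ be good. Given $s$, set $\xi=E_{j+1}s$, and let $t$ minimize $\|\xi-tb_j\|_{Y_{j+1}}$. By the Cauchy–Schwarz inequality, $t^2\le\|\xi\|_{Y_{j+1}}^2/(y_0\tau_N^2)$. Using this $t$ in (20), and then (25), gives

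$$\begin{aligned}
\|s\|_{\Gamma_j}^2&\le\|\xi\|_{\Gamma(Y_{j+1},b_j,\eta_j)}^2+2a_{j+1}\|s\|^2+2a_{j+1}\alpha^2t^2\\
&\le\|\xi\|_{\Gamma(Y_{j+1},b_j,\eta_j)}^2+\epsilon\,\underline\eta^2\|\xi\|_{Y_{j+1}}^2+2a_{j+1}\|s\|^2\\
&\le\|\xi\|_{Y_j}^2+2a_{j+1}\|s\|^2.
\end{aligned}$$

If $j$ is not good, the same final bound follows from $\Gamma_j\preceq P_{j+1}$. Since $E_j=E_{j+1}\mathcal A_j$ and $1+2\alpha^2a_{j+1}\le a_j$, we obtain (26).

Finally, by (26) and $a_kI\preceq Y_k$,

$$\omega_d(P_k)\le\det\big(Y_k^{1/2}E_kE_k^\top Y_k^{1/2}+a_kI_d\big)\le\det Y_k\cdot\det(E_kE_k^\top+I_d).$$

The two factors satisfy

$$\det Y_k\le2\,\underline\eta^{-2n_0}\,\omega_d(P_{k+N})\prod_{j=k}^{k+N-1}\eta_j^2,\qquad\det(E_kE_k^\top+I_d)\le2^{n+1}D(k+N,k)^2.$$

By (21), $\omega_d(P_k)\le\omega_d(P_{k+N})$. This proves the claim. ∎

## References

[1] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," *IEEE Trans. Autom. Control*, 2025, doi:10.1109/TAC.2025.3539988.

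[2] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder, "Nominal stability of real-time iteration scheme for nonlinear model predictive control," *IEE Proc. Control Theory Appl.*, vol. 152, 2005.

[3] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[4] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[5] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] A. Srikanthan, A. Karapetyan, V. Kumar, and N. Matni, "Closed-loop analysis of ADMM-based suboptimal linear model predictive control," arXiv:2409.11351, 2024.

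[7] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Suboptimal and reduced-order MPC via timescale separation," arXiv:2606.24641, 2026.

[8] S. J. Qin and T. A. Badgwell, "A survey of industrial model predictive control technology," *Control Eng. Pract.*, vol. 11, 2003.

[9] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Adv. Neural Inf. Process. Syst.*, 2017.

[10] P. P. Khargonekar, I. R. Petersen, and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[11] I. R. Petersen and D. C. McFarlane, "Optimal guaranteed cost control and filtering for uncertain linear systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[12] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.

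[13] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[14] K. Poolla and T. Ting, "Nonlinear time-varying controllers for robust stabilization," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[15] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[16] A. H. Sayed, V. H. Nascimento, and F. A. M. Cipparrone, "A regularized robust design criterion for uncertain data," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2002.

[17] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator I-B: Signal bound convergence and steady-state," arXiv:2601.10868, 2026.

[18] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[19] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

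[20] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, 2016.

[21] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, 1999.

[22] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.
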